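# Sharp Global Convergence and Worst-Case Complexity of the Modified Dai-Liao Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Lu, and Wei proved that their modified Dai-Liao (MDL) method gives $\liminf\|g_k\|=0$ if the level set is bounded, the gradient is Lipschitz continuous, the Dai-Liao parameter $t$ is fixed, and the strong Wolfe-Powell (SWP) parameter satisfies $\sigma<1/3$. Keeping the bounded level set, we prove this for every $C^1$ function, every $\sigma<1$, and all parameters $t_k\ge0$ with $\sum_k1/(1+\max_{j\le k}t_j)=\infty$. For positive nondecreasing parameters the condition is also necessary, already for strictly convex quadratics in two variables. For Lipschitz gradients and fixed $t>0$, the number of iterations needed to reach $\|g_k\|<\varepsilon$ has exact order $\varepsilon^{-4}$ in the worst case over all dimensions and all SWP steps. For bounded parameters, every accumulation point lies on a segment whose ends are stationary accumulation points. The results also hold for the Dai-Liao method whenever its directions satisfy the sufficient descent condition.

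## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a standard tool for large instances of the problem
$$\min\{f(x)\mid x\in R^n\}.\tag{1}$$
Write $g=\nabla f$, $g_k=g(x_k)$, and $y_k=g_{k+1}-g_k$. The iteration is
$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\qquad d_1=-g_1,\quad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{2}$$
Throughout, $\alpha_k>0$ satisfies the strong Wolfe-Powell (SWP) conditions
$$f(x_{k+1})-f(x_k)\le\delta g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\tag{3}$$
where $0<\delta<\sigma<1$.

Powell [1] showed that the Polak-Ribière and Hestenes-Stiefel (HS) methods can cycle on nonconvex functions. Gilbert and Nocedal [2] recovered convergence by truncating $\beta_k$ at zero, assuming the sufficient descent condition
$$g_k^Td_k\le-c\|g_k\|^2,\qquad k\ge1,\tag{4}$$
for some $c\in(0,1]$. Dai and Liao [3] extended this analysis to a formula with a parameter $t\ge0$. Yao, Lu, and Wei [4] then proposed the MDL method, for which (4) need not be assumed. Their main result [4, Theorem 8] is that $\liminf\|g_k\|=0$ if the level set is bounded, $g$ is Lipschitz continuous near it, $t$ is fixed, and $\sigma<1/3$.

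In this paper we keep the bounded level set and improve that theorem in three ways.

1. Convergence holds for all $C^1$ functions and all $\sigma<1$, even when the parameter varies and is unbounded. Among positive nondecreasing parameters we determine exactly which ones are admissible (Theorems 7 and 9).
2. We give an explicit iteration bound. For Lipschitz gradients and fixed $t>0$ it is $O(\varepsilon^{-4})$, and no dimension-free bound of smaller order exists (Theorems 6 and 10).
3. For bounded parameters we locate all accumulation points. In particular, the whole sequence converges if distinct stationary points have distinct values (Theorem 7).

Section 2 reviews earlier work and states the method. Section 3 contains the convergence analysis, Section 4 gives the examples that prove sharpness, and Section 5 concludes.

## 2. Motivations and the MDL Method with a Variable Parameter

### 2.1. Methods of Dai-Liao Type

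The two formulas studied here have the common form
$$\beta_{k+1}=\frac{\tau_k\|g_{k+1}\|^2-t_k\,g_{k+1}^Ts_k}{d_k^Ty_k},\qquad t_k\ge0.\tag{5}$$
The Dai-Liao (DL) method [3] and the MDL method [4] use a constant $t_k=t$ and, respectively,
$$\tau_k^{\rm DL}=\frac{\max\{g_{k+1}^Ty_k,0\}}{\|g_{k+1}\|^2},\qquad \tau_k^{\rm MDL}=1-\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|\,\|g_k\|}.\tag{6}$$
The second choice comes from Wei, Yao, and Liu [5]. With $t=0$ it gives the modified HS method of [6]. We have $\tau_k^{\rm MDL}\|g_{k+1}\|^2=g_{k+1}^Ty_k^*$, where $y_k^*=g_{k+1}-(\|g_{k+1}\|/\|g_k\|)g_k$ and $\|y_k^*\|\le2\|y_k\|$. Hence both choices satisfy
$$0\le\tau_k\le2\|y_k\|/\|g_{k+1}\|.\tag{7}$$

### 2.2. Motivations

Stronger guarantees have mostly been obtained by changing the algorithm. Zhang [7] allows weaker line searches after altering the numerator of [5, 6]. Li, Ni, and Zhang [8] remove the Lipschitz assumption by capping $\beta_k$. Chan-Renous-Legoubin and Royer [9] obtain nonconvex complexity bounds by means of restarts. For the classical Polak-Ribière and Fletcher-Reeves methods, Das Gupta et al. [10] give rates under strong convexity and exact line search. Many adaptive choices of $t_k$ have also been proposed; see [11, 12]. We know of no earlier result that determines how fast $t_k$ may grow, or the nonconvex complexity of the DL or MDL method.

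We use two ideas of Gilbert and Nocedal [2]: a stalled method turns slowly, and short steps have a restarting effect. We apply them to the slope of $f$ along the unit search direction. This slope doubles on short steps, and on long steps it is controlled by the decrease of $f$. As a result the turning angles themselves can be summed, whereas [2–4] sum their squares. The series condition that emerges is analogous to the condition on model Hessians in trust region methods [13, 14].

### 2.3. The Method

**Algorithm 1 (MDL).**

*Step 1.* Choose $x_1$ and $0<\delta<\sigma<1$. Put $d_1=-g_1$ and $k=1$. Stop if $g_1=0$.

*Step 2.* Find any $\alpha_k>0$ satisfying (3) and form $x_{k+1}$. Stop if $g_{k+1}=0$.

*Step 3.* Choose $t_k\ge0$, possibly adaptively. Compute $d_{k+1}$ from (2) and (5) with $\tau_k=\tau_k^{\rm MDL}$.

*Step 4.* Increase $k$ by one and return to Step 2.

**Assumption A.** The function $f$ is continuously differentiable on $R^n$, and $\Gamma=\{x:f(x)\le f(x_1)\}$ is bounded.

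We put
$$D=\operatorname{diam}\Gamma,\qquad F=f(x_1)-\min f,\qquad T_k=\max_{j\le k}t_j.$$
Asymptotic statements refer to runs that do not stop.

## 3. Convergence Analysis

Assumption A holds throughout this section. For a descent direction $d_k$ define
$$u_k=\frac{d_k}{\|d_k\|},\quad \rho_k=-g_k^Tu_k,\quad \ell_k=\|s_k\|,\quad a_k=\rho_k\ell_k,\quad \eta_k=\frac{g_{k+1}^Tu_k}{\rho_k}.$$
By (3), $|\eta_k|\le\sigma$. Since $u_k^Ty_k=(1+\eta_k)\rho_k$, we have
$$(1-\sigma)\rho_k\le\|y_k\|,\qquad \sum_ka_k\le F/\delta,\tag{8}$$
and (5) becomes
$$d_{k+1}=-g_{k+1}+b_ku_k,\qquad b_k=\frac{\tau_k\|g_{k+1}\|^2}{(1+\eta_k)\rho_k}-\frac{t_k\eta_k\ell_k}{1+\eta_k}.\tag{9}$$

We begin with an elementary estimate showing that descent does not require $\sigma<1/3$.

**Lemma 2.** *For every $\sigma<1$ and all $t_k\ge0$, Algorithm 1 is well defined and satisfies (4) with $c=(1-\sigma)/(1+\sigma)$.*

*Proof.* The case $k=1$ is clear. If $d_k$ is a descent direction, an SWP step exists because $f$ is $C^1$ and bounded below. By (9),
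$$-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2\Big(1-\frac{\tau_k\eta_k}{1+\eta_k}\Big)+\frac{t_k\eta_k^2a_k}{1+\eta_k}.$$
Since $0\le\tau_k\le2$ and $\eta_k/(1+\eta_k)\le\sigma/(1+\sigma)$, the right side is at least $c\|g_{k+1}\|^2$. $\square$

The rest of this section uses only (2)–(5) and (7). It therefore also applies to the DL method whenever (4) holds. Set
$$K=\frac1{c(1-\sigma)}\ge1.$$

**Lemma 3.** *With $G=\|g_{k+1}\|$,*
$$\frac1{\rho_{k+1}}\le K\Big(\frac1G+\frac{\tau_k}{\rho_k}+\frac{t_k\ell_k}{G^2}\Big),\tag{10}$$
$$\|u_{k+1}-u_k\|\le2K\rho_{k+1}\Big(\frac1G+\frac{t_k\ell_k}{G^2}\Big).\tag{11}$$

*Proof.* Write (9) as $d_{k+1}=v+bu_k$, where $b$ is the first term of $b_k$. Then
$$0\le b\le\frac{\tau_kG^2}{(1-\sigma)\rho_k},\qquad \|v\|\le\frac{G+t_k\ell_k}{1-\sigma}.$$
Condition (4) gives $\rho_{k+1}\|d_{k+1}\|\ge cG^2$. Together with $\|d_{k+1}\|\le\|v\|+b$, this proves (10). Since $b\ge0$, we have $|b-\|d_{k+1}\||\le\|v\|$, and so
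$$\|d_{k+1}\|\,\|u_{k+1}-u_k\|=\|v+(b-\|d_{k+1}\|)u_k\|\le2\|v\|.$$
This proves (11). $\square$

Given $\varepsilon>0$, choose $\lambda\in(0,D]$ such that
$$\|g(x)-g(x')\|\le\frac{\varepsilon}{8K^2}\max\Big\{1,\frac{\|x-x'\|}{\lambda}\Big\},\qquad x,x'\in\Gamma.\tag{12}$$
This is possible because $g$ is bounded and uniformly continuous on the compact set $\Gamma$. Call step $k$ *long* if $\ell_k>\lambda$, and *short* otherwise. Define
$$M_k=\frac{K(\varepsilon+DT_k)}{\varepsilon^2},\qquad q_k=\frac{M_ka_k}{\lambda}.$$
The sequence $M_k$ is nondecreasing, and
$$Kt_ka_k/\varepsilon^2\le q_k\ \text{ for all }k,\qquad M_k\rho_k\le q_k\ \text{ for long steps}.\tag{13}$$

**Lemma 4.** *If step $k$ is short, then $\rho_k\le\varepsilon/(8K)$. If moreover $\|g_{k+1}\|\ge\varepsilon$ and $q_k\le1/8$, then $\rho_{k+1}\ge2\rho_k$.*

*Proof.* By (12), $\|y_k\|\le\varepsilon/(8K^2)$, so (8) gives the first claim. Under the additional hypotheses, (7) gives $K\tau_k\le1/4$. Multiplying (10) by $\rho_k$ and using (13), we get
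$$\rho_k/\rho_{k+1}\le\tfrac18+\tfrac14+\tfrac18=\tfrac12.\qquad\square$$

The next lemma shows that the iterates move almost along a line while the gradient stays large and $f$ decreases little.

**Lemma 5.** *Let $p\le r$. Suppose that $\|g_k\|\ge\varepsilon$ for $p<k\le r$ and $q_k\le1/8$ for $p<k<r$. Then*
$$\Theta:=\sum_{k=p}^{r-1}\|u_{k+1}-u_k\|\le4\sum_{p<k<r}q_k+4M_r\rho_r.\tag{14}$$
*If $\Theta\le1/2$, then $\sum_{k=p}^r\ell_k\le2D$, and each of $x_p,\dots,x_{r+1}$ lies within $4D\Theta$ of the segment $[x_p,x_{r+1}]$.*

*Proof.* Put $z_k=M_k\rho_k$ and $Z=\sum_{k=p+1}^rz_k$. By (11), $\Theta\le2Z$. Let $p<k<r$. If step $k$ is long, then $z_k\le q_k$. If it is short, then $z_k\le z_{k+1}/2$ by Lemma 4. Summing gives $Z\le\sum_{p<k<r}q_k+Z/2+z_r$, which proves (14).

Now put $S_k=\sum_{j=p}^{k-1}\ell_j$. Since $\|u_j-u_p\|\le\Theta$ for $p\le j\le r$,
$$\|x_k-x_p-S_ku_p\|\le\Theta S_k,\qquad p\le k\le r+1.$$
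The case $k=r+1$ gives $(1-\Theta)S_{r+1}\le D$. The same inequalities show that $x_k$ is within $2\Theta S_k\le4D\Theta$ of $x_p+(S_k/S_{r+1})(x_{r+1}-x_p)$. $\square$

We can now bound the number of iterations.

**Theorem 6.** *Suppose that Assumption A holds, and consider Algorithm 1 with any $0<\delta<\sigma<1$. Let $\lambda\in(0,D]$ satisfy (12). If $\|g_k\|\ge\varepsilon$ for $1\le k\le N+1$, then*
$$\sum_{k=1}^N\frac1{\varepsilon+DT_k}\le\frac{105K^2DF}{\delta\lambda^2\varepsilon^2}.\tag{15}$$
*In particular, if $g$ is $L$-Lipschitz on $\Gamma$ and all $t_k\le t$, then*
$$N\le\frac{6720K^6}{\delta}\,L^2DF\Big(\frac1{\varepsilon^3}+\frac{tD}{\varepsilon^4}\Big).\tag{16}$$

*Proof.* Let $N\ge1$ and $Q=\sum_{k=1}^Nq_k$. Since $\rho_1=\|g_1\|\ge\varepsilon$, the first step is long by Lemma 4. Hence $Q\ge M_1\rho_1\ge1$.

First we count the long steps. Cut $1,\dots,N$ into consecutive blocks, closing a block as soon as the sum of its $q_k$ exceeds $1/8$. There are at most $8Q+1\le9Q$ blocks. In each block, the $q_k$ other than the final one have sum at most $1/8$.

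Let $p$ be the first index of a block, and let $r$ be its last long index other than its final index, if there is one. By (13) and (14), $\Theta\le1/2$, so steps $p,\dots,r$ have total length at most $2D$. Thus the long steps of any block have total length at most $3D$. Putting $h_k=\ell_k/\lambda$ for long steps and $h_k=0$ for short steps, we obtain
$$\sum_{k=1}^Nh_k\le27DQ/\lambda.\tag{17}$$

Next we count all steps. Put $\hat\rho_k=\min\{\rho_k,\varepsilon\}$ and $w_k=h_k+8q_k$. If $w_k\le1$, the step is short and $q_k\le1/8$, so $\hat\rho_{k+1}\ge2\hat\rho_k$ by Lemma 4. If $w_k>1$, then (7), (10), (12), and (13) give
$$\frac{\hat\rho_k}{\hat\rho_{k+1}}\le\max\Big\{1,\frac{\hat\rho_k}{\rho_{k+1}}\Big\}\le K+1+h_k+q_k\le3Kw_k.$$
Since $1+\log_2z\le z$ for $z\ge2$, in both cases
$$1+\log_2(\hat\rho_k/\hat\rho_{k+1})\le3Kw_k.$$
Sum over $k$ and use $\hat\rho_1=\varepsilon\ge\hat\rho_{N+1}$, (17), and $\lambda\le D$. This yields
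$$N\le\frac{105KD}{\lambda}Q=C\sum_{k=1}^NM_ka_k,\qquad C=\frac{105KD}{\lambda^2}.$$

The same inequality holds with $N$ replaced by any smaller index. Thus all partial sums of $CM_ka_k-1$ up to $N$ are nonnegative. The weights $1/M_k$ are positive and nonincreasing, so summation by parts gives
$$\sum_{k=1}^N\frac1{M_k}\le C\sum_{k=1}^Na_k\le\frac{CF}\delta.$$
This is (15).

In the Lipschitz case, $\Gamma$ contains a minimizer, so $\varepsilon\le\|g_1\|\le LD$. We may therefore take $\lambda=\varepsilon/(8K^2L)$, which gives (16). $\square$

The following is our main convergence theorem.

**Theorem 7.** *Suppose that Assumption A holds, and consider Algorithm 1 with any $0<\delta<\sigma<1$.*

*(i) We have $\liminf_{k\to\infty}\|g_k\|=0$ provided that*
$$\sum_{k\ge1}\frac1{1+T_k}=\infty.\tag{18}$$

*(ii) If $\{t_k\}$ is bounded, then every accumulation point of $\{x_k\}$ lies on a segment $[z,z']$, where $z$ and $z'$ are stationary accumulation points, possibly equal.*

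*(iii) Let $\{t_k\}$ be bounded, and let $\mathcal S$ be the set of stationary points at which $f$ equals $\lim f(x_k)$. If $\mathcal S$ is convex, then $\lim\|g_k\|=0$. If $\mathcal S$ is a single point, then $\{x_k\}$ converges to it.*

*Proof.* (i) Otherwise $\varepsilon=\inf_k\|g_k\|>0$, and (15) holds for all $N$. This contradicts (18).

(ii) For any $\varepsilon>0$, short steps have $\rho_k\le\varepsilon$, and long steps have $\rho_k\le a_k/\lambda$ with $a_k\to0$. Hence $\rho_k\to0$.

Let $\Omega$ be the compact set of accumulation points. The claim is trivial for stationary points, so let $x_{k_j}\to\bar x$ with $g(\bar x)\ne0$. Fix $0<\varepsilon<\|g(\bar x)\|$. Let $p_j$ be the last index before $k_j$, and $r_j+1$ the first index after $k_j$, at which the gradient norm is below $\varepsilon$. By (i), these indices exist for large $j$, and $p_j\to\infty$.

Since $M_k$ is bounded, $\sum q_k<\infty$ and $M_k\rho_k\to0$. Thus Lemma 5 applies to $p_j,r_j$ for large $j$, and the corresponding $\Theta$ tends to zero. The distance from $x_{k_j}$ to $[x_{p_j},x_{r_j+1}]$ therefore tends to zero. Passing to a subsequence, we find $z_\varepsilon,z'_\varepsilon\in\Omega$ with
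$$\bar x\in[z_\varepsilon,z'_\varepsilon],\qquad \|g(z_\varepsilon)\|\le\varepsilon,\qquad \|g(z'_\varepsilon)\|\le\varepsilon.$$
Now let $\varepsilon\to0$ and use the compactness of $\Omega$.

(iii) On $\Omega$, the function $f$ equals $\lim f(x_k)$. By (ii), $\Omega$ lies in the convex hull of $\mathcal S$. Both claims follow because $\{x_k\}$ is bounded. $\square$

The last case of (iii) is the typical one. For smooth functions it is a standard fact of Morse theory that a generic linear perturbation separates the critical values. We include a proof for Lipschitz gradients.

**Corollary 8.** *Let $g$ be locally Lipschitz on $R^n$. For almost every $v\in R^n$, every run of Algorithm 1 on $f(x)-v^Tx$ with a bounded level set and bounded $\{t_k\}$ converges to a stationary point of that function.*

*Proof.* It suffices to show that, for almost every $v$, distinct solutions of $g(x)=v$ give distinct values of $f(x)-v^Tx$.

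Let $X_m$ be the closed set of points $x$ such that $\|g(x')-g(x)\|\ge\|x'-x\|/m$ whenever $\|x'-x\|\le1/m$. Outside $\bigcup_mX_m$, the derivative of $g$ is singular or does not exist. By Rademacher's theorem and the area formula [15], $g$ maps this exceptional set to a null set.

Cover $\bigcup_mX_m$ by countably many compact sets $P_i$, each contained in some $X_m$ and of diameter at most $1/m$. Then $g|_{P_i}$ has a Lipschitz inverse $z_i$. The function $V_i(v)=f(z_i(v))-v^Tz_i(v)$ satisfies, on $g(P_i)$,
$$V_i(v')-V_i(v)=-z_i(v)^T(v'-v)+O(\|v'-v\|^2).$$
Let $E_{ij}$ be the Borel set on which $V_i=V_j$ and $z_i\ne z_j$. For $v,v'\in E_{ij}$ we get $(z_i(v)-z_j(v))^T(v'-v)=O(\|v'-v\|^2)$. Hence $E_{ij}$ has density zero at each of its points, and it is null by Lebesgue's density theorem. $\square$

## 4. Worst-Case Examples

We now show that (18) and the exponent in (16) cannot be improved. Both proofs apply to the DL method as well, and (4) holds along the runs that we construct.

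### 4.1. The Condition on the Parameter

**Theorem 9.** *Let $0<\delta<\sigma<1$, and let $\{t_k\}$ be positive and nondecreasing with $\sum1/t_k<\infty$. For all small $\mu>0$, Algorithm 1 applied to*
$$f(\xi,\zeta)=\tfrac\mu2(\xi^2+2\zeta^2),\qquad x_1=(2,1)^T,$$
*admits SWP steps for which $\inf_k\|g_k\|>0$.*

*Proof.* Multiplying $f$ and all $t_k$ by the same positive number does not change the admissible iterates. We therefore work with $f=(\xi^2+2\zeta^2)/2$ and rename $t_k/\mu$ as $t_k$. Then $\sum1/t_k\to0$ as $\mu\to0$, and we may assume $t_k\ge1$. Note that $f(x_1)=3$, $\rho_1^2=8$, and $2f\le\|g\|^2\le4f$.

Let $H_k=u_k^T\nabla^2f\,u_k\in[1,2]$ and take $\ell_k=(1-\sigma)\rho_k/H_k$. Then $\eta_k=-\sigma$, so $G:=\|g_{k+1}\|>0$. Also
$$\delta a_k\le\tfrac12(1+\sigma)a_k=f(x_k)-f(x_{k+1})\le\tfrac12\rho_k^2.\tag{19}$$
Thus (3) holds. By (7), $\tau_kG\le4\ell_k\le4(1-\sigma)\rho_k$, so (9) gives
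$$\tfrac12t_k\sigma\rho_k\le b_k\le4G+t_k\sigma\rho_k.$$
Moreover, $-g_{k+1}^Td_{k+1}=G^2+\sigma\rho_kb_k$ and $b_k\le\|d_{k+1}\|\le G+b_k$. With $X=\sqrt{t_k}\,\sigma\rho_k$ we obtain
$$\rho_{k+1}\ge\frac{G^2+X^2/2}{\sqrt{t_k}\,(5G+X)}\ge\frac{G}{6\sqrt{t_k}}.$$
By monotonicity of $t_k$, it follows that $\rho_k\ge\|g_k\|/(6\sqrt{t_k})$ for all $k$. Hence $b_k\ge\sigma\sqrt{t_k}\,\|g_k\|/12$. Since $G\le\sqrt2\|g_k\|$ and $G^2/\|g_k\|\le\sqrt{8f(x_k)}<5$,
$$\rho_{k+1}\le\sigma\rho_k+\frac{G^2}{b_k}\le\sigma\rho_k+\frac{60}{\sigma\sqrt{t_k}},\qquad \|u_{k+1}-u_k\|\le\frac{2G}{b_k}\le\frac{24\sqrt2}{\sigma\sqrt{t_k}}.\tag{20}$$

Iterating the first inequality and using Young's inequality for convolutions, we get $\rho_k\le\sigma^{k-1}\rho_1+z_k$, where
$$\sum_kz_k^2\le\Big(\frac{60}{\sigma(1-\sigma)}\Big)^2\sum_k\frac1{t_k}.$$
Fix $m$ with $8\sum_{k\ge m}\sigma^{2k-2}\le1/12$. For small $\mu$ we have $\sum z_k^2\le1/12$. By (19), $f$ then decreases by at most $1/6$ after iteration $m$.

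By the second inequality in (20), the distance from $x_m$ to the line $x_1+Ru_1$ tends to zero with $\mu$. The minimum of $f$ on this line is $1/3$. So for small $\mu$ we have $f(x_m)\ge1/4$, and therefore $f(x_k)\ge1/12$ for all $k$. $\square$

Thus, for positive nondecreasing parameters, global convergence is guaranteed if and only if $\sum1/t_k=\infty$. For example, $t_k=k\log(k+1)$ is admissible, while $t_k=k\log^2(k+1)$ is not.

### 4.2. The Order of the Iteration Bound

As in [16], we prescribe the iterates first and interpolate afterwards. We use the following theorem of Wells [17], in the form given in [18, Theorem 3.4]. Suppose that data $(x_k,f_k,g_k)$ satisfy
$$f_j\le f_k+\tfrac12(g_j+g_k)^T(x_j-x_k)+\tfrac{L_0}4\|x_j-x_k\|^2-\tfrac1{4L_0}\|g_j-g_k\|^2\tag{21}$$
for all $j,k$. Then some function on $R^n$ with an $L_0$-Lipschitz gradient has value $f_k$ and gradient $g_k$ at each $x_k$.

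**Theorem 10.** *Fix $0<\delta<\sigma<1$ and $t>0$. There are constants $L,D_0,F_0$ with the following property. For every small $\varepsilon>0$ there are a dimension $n=O(\varepsilon^{-3})$, a function $f$ on $R^n$ with an $L$-Lipschitz gradient, and a point $x_1$ with $D\le D_0$ and $F\le F_0$, such that Algorithm 1 with $t_k=t$ admits SWP steps giving*
$$\|g_k\|=\varepsilon\qquad\text{for all }k\le\tfrac12\varepsilon^{-4}.$$

*Proof.* The iterates will travel back and forth about $\varepsilon^{-3}$ times. Each trip takes about $\varepsilon^{-1}$ steps and lowers $f$ by only $O(\varepsilon^3)$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform as $\varepsilon\to0$, with constants depending only on $\sigma$ and $t$.

We prescribe gradients of norm $\varepsilon$, so the two formulas in (6) coincide. We set $f_1=0$ and $f_{k+1}=f_k-\delta a_k$. Every step will have $\eta_k\in\{0,\sigma\}$, so (3) will hold.

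*Step 1: two kinds of moves.* Drop the index $k$ and write the current gradient as
$$g=\varepsilon(-\sin\psi\,u+\cos\psi\,\nu),$$
where $\nu\perp u$ is a unit vector and $0<\psi\le\pi/2$. Thus $\rho=\varepsilon\sin\psi$. Primes denote quantities at the next iterate.

An *exact move* has arbitrary length and $g'=\varepsilon\nu^*$, where $\nu^*\perp u$ is a unit vector. Then $\eta=0$ and $\tau=1-\cos\psi\,\nu^T\nu^*$. If $\tau>0$, formula (9) gives
$$\tan\psi'=\frac{\sin\psi}\tau,\qquad u'=\cos\psi'\,u-\sin\psi'\,\nu^*,\qquad \nu'=\sin\psi'\,u+\cos\psi'\,\nu^*.$$
We call the case $\nu^*=-\nu$ a *flip*. A flip has $\psi'=\psi/2$.

A *reversal with angle $\phi$* has $g'=\varepsilon(\sin\chi\,u+\cos\chi\,\nu)$, where $\chi=\arcsin(\sigma\sin\psi)$. Then $\eta=\sigma$ and $\tau=1-\cos(\psi+\chi)$. With $\kappa=(1+\sigma)/(t\sigma)$, we give this move the length
$$\ell=\kappa\varepsilon\Big(\cos\chi\cot\phi-\sin\chi+\frac{\tau}{(1+\sigma)\sin\psi}\Big).$$
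By (9), $d'=-\varepsilon\cos\chi\,(\cot\phi\,u+\nu)$, and hence
$$\psi'=\phi+\chi,\qquad u'=-\cos\phi\,u-\sin\phi\,\nu,\qquad \nu'=\cos\phi\,\nu-\sin\phi\,u.$$
Put $\gamma=\kappa\varepsilon$. If $\psi=o(1)$ and $\phi=\gamma(1+o(1))$, then $\ell=1+o(1)$.

Flips and reversals stay in the plane of $u$ and $\nu$. In an orthonormal basis $e,p$ of that plane, write
$$u=\mathsf s(\cos\omega\,e+\sin\omega\,p),\qquad \nu=\mathsf r(-\sin\omega\,e+\cos\omega\,p),\qquad \mathsf s,\mathsf r\in\{\pm1\}.$$
The formulas above then read
$$\begin{aligned}\text{flip:}&\quad \mathsf s'=\mathsf s,&&\mathsf r'=-\mathsf r,&&\omega'=\omega-\mathsf s'\mathsf r'\psi/2,\\ \text{reversal:}&\quad \mathsf s'=-\mathsf s,&&\mathsf r'=\mathsf r,&&\omega'=\omega-\mathsf s'\mathsf r'\phi.\end{aligned}\tag{22}$$

*Step 2: the start.* Let $m$ be the largest odd integer not exceeding $1/(2\varepsilon)$. Put $J=\lfloor\varepsilon^{-3}\rfloor$ and $B=16\gamma/3$, and define $A>0$ by $2A^2+\varepsilon^3=B^2$. Take an orthonormal basis $e,p_0,e_0,\dots,e_J,\tilde e_1,\dots,\tilde e_J$ of $R^{2J+3}$, and set
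$$w_i=Ae_i+\varepsilon^{3/2}\sum_{j=1}^i\tilde e_j\quad(0\le i\le J),\qquad p_i=\frac{w_i-w_{i-1}}B\quad(1\le i\le J).$$
The $p_i$ are unit vectors orthogonal to $e$, with $|p_{i-1}^Tp_i|\le1/2$. Also $\|w_i\|\le2$ and
$$\|w_i-w_j\|^2=2A^2+\varepsilon^3|i-j|\ge B^2,\qquad i\ne j.\tag{23}$$
Write $\xi=e^Tx$.

Begin with $d_1=-g_1$, so that $\psi=\pi/2$, and make $m$ flips of length $\varepsilon$. The direction turns by $\pi/4,\pi/8,\dots$ with alternating signs, so every direction is within $\pi/4$ of the last one. After a rigid motion, this part of the path lies in $w_0+\operatorname{span}\{e,p_0\}$ and ends at $w_0-6e$ with $u=e$. Its iterates have $\xi\le-6$, their $\xi$-coordinates are at least $\varepsilon/2$ apart, and $\sum a_k=O(\varepsilon^2)$ over these steps.

*Step 3: the rounds.* Round $i$, for $1\le i\le J$, starts on the line $w_{i-1}+Re$ with
$$-6\le\xi\le-3,\qquad u=e,\qquad \nu=\pm p_{i-1},\qquad \psi\le2^{1-m}.\tag{24}$$
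Its first move is an exact move to $w_{i-1}$ with $\nu^*=p_i$. This move has $\tau\ge1/2$. In the basis $e,p_i$ it leaves $\mathsf s=\mathsf r=1$ and $\psi=-\omega=O(2^{-m})$.

The remaining moves lie in the plane of points $w_{i-1}+\xi e+\zeta p_i$. Table 1 lists them, together with the state at the end of each stage. The numbers $\phi^*$ and $\ell^*$ are chosen below.

**Table 1.** One round. The column $\omega$ has error $O(2^{-m})$, and the last column has error $o(1)$.

| Stage | Moves | $(\mathsf s,\mathsf r)$ | $\omega$ | $(\xi,\zeta/B)$ |
|---|---|---|---|---|
| 1 | exact move to $w_{i-1}$ | $(+,+)$ | $0$ | $(0,0)$ |
| 2 | flip of length $3$ | $(+,-)$ | $0$ | $(3,0)$ |
| 3 | reversal with angle $\gamma$ | $(-,-)$ | $-\gamma$ | $(4,0)$ |
| 4 | $m$ flips of length $\varepsilon$ | $(-,+)$ | $-2\gamma/3$ | $(7/2,1/16)$ |
| 5 | flip of length $\ell^*$ | $(-,-)$ | $-2\gamma/3$ | $(-3,7/8)$ |
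| 6 | reversal with angle $\phi^*$ | $(+,-)$ | $\gamma/3$ | $(-4,1)$ |
| 7 | $m$ flips of length $\varepsilon$ | $(+,+)$ | $0$ | $(-7/2,1)$ |

The signs and angles follow from (22). Indeed, a series of $m$ flips starting at $\psi$ turns the direction by $\psi/2-\psi/4+\cdots=(1+2^{-m})\psi/3$ and ends at $2^{-m}\psi$. In particular, both reversals start with $\psi=O(2^{-m})$.

The final value of $\omega$ does not depend on $\ell^*$. It is an affine function of $\phi^*$ of the form
$$\big(\tfrac23+O(2^{-m})\big)\phi^*-\tfrac23\gamma+O(2^{-m}).$$
Choose $\phi^*=\gamma+O(2^{-m})$ so that it is exactly zero. Both reversals then have length $1+o(1)$.

We next compute $\zeta$. Stages 2 and 3 travel with $\omega=O(2^{-m})$. The $j$th move of stage 4 travels with $\omega=-2\gamma/3+O(\varepsilon2^{-j}+2^{-m})$. Stages 5 and 6 travel with $\omega=-2\gamma/3+O(2^{-m})$. The $j$th move of stage 7 travels with $\omega=O(\varepsilon2^{-j})$. Hence the final value of $\zeta$ is an affine function of $\ell^*$ of the form
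$$\tfrac23\gamma\big((1+o(1))\ell^*+\tfrac32+o(1)\big).$$
Choose $\ell^*=13/2+o(1)$ so that it is exactly $B$. This gives the last column of Table 1. The round ends on $w_i+Re$, and (24) holds for the next round.

In stages 4 and 7 the slopes $\rho_k$ start at $O(\varepsilon^2)$ and decrease geometrically, and the steps have length $\varepsilon$. The other five moves have bounded length and $\rho_k=O(\varepsilon2^{-m})$. So $\sum a_k=O(\varepsilon^3)$ over each round. The whole path has at least $2mJ\ge\varepsilon^{-4}/2$ iterates.

*Step 4: interpolation.* We claim that, for distinct indices $j,k$,
$$\varepsilon=O(\|x_j-x_k\|),\qquad |f_j-f_k|=O(\|x_j-x_k\|^2).\tag{25}$$

Two iterates produced in the same round, or both in the start, have $\xi$-coordinates at least $\varepsilon/2$ apart, and their values differ by $O(\varepsilon^2)$. An iterate of the start is at distance at least $1$ from all iterates produced in the rounds, and all values are $O(1)$. So (25) holds in these cases.

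Now take iterates from rounds $i\ne i'$. Their values differ by $O(\varepsilon^3|i-i'|)$, which is $O(1)$. In stages 1–4 of round $i$, we have $\xi\ge-1$, and the component of the iterate orthogonal to $e$ is within $B/4$ of $w_{i-1}$. In stages 5–7, we have $\xi\le-2$, and that component is within $B/4$ of $w_i$. By (23), the two iterates are therefore at distance at least
$$\min\Big\{1,\ \tfrac12\sqrt{2A^2+\varepsilon^3|i-i'|}\Big\}.$$
This proves (25).

Since all $\|g_k\|=\varepsilon$, (25) implies (21) with $L_0$ independent of $\varepsilon$. Let $f_0$ be the resulting interpolant. All iterates lie within distance $20$ of $x_1$, so
$$f(x)=f_0(x)+L_0\max\{\|x-x_1\|-20,0\}^2$$
interpolates the same data. Its gradient is $3L_0$-Lipschitz. With $r=\|x-x_1\|$ and $\varepsilon\le1$,
$$f(x)\ge-r-\tfrac12L_0r^2+L_0\max\{r-20,0\}^2.$$
The right side tends to infinity with $r$, and $f(x_1)=0$. Hence $D$ and $F$ are bounded independently of $\varepsilon$. $\square$

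## 5. Conclusions

On $C^1$ functions with a bounded level set, the MDL method converges globally under every SWP line search, provided that its parameters satisfy (18). Compared with [4, Theorem 8], we obtain the following.

(a) *Hypotheses.* The Lipschitz condition and the restriction $\sigma<1/3$ are removed, and the parameter may be adaptive and unbounded. For positive nondecreasing parameters, $\sum1/t_k=\infty$ is necessary and sufficient.

(b) *Complexity.* For Lipschitz gradients and fixed $t>0$, the worst case has exact order $\varepsilon^{-4}$. For $t=0$, (16) gives $O(\varepsilon^{-3})$, so the Dai-Liao term costs at least one power of $\varepsilon^{-1}$ in the worst case. The lower bound uses a dimension that grows as $\varepsilon\to0$, and it ranges over all steps allowed by (3). It does not describe a particular line search routine or typical performance.

(c) *Limit points.* For bounded parameters, every accumulation point lies between two stationary ones. If the gradient is also locally Lipschitz, the whole sequence converges for almost every linear perturbation that has a bounded level set. We do not claim that $\lim\|g_k\|=0$ for every objective.

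The same conclusions hold for the DL method under the sufficient descent condition (4).
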